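# Arbitrarily Varying Wiretap Channel with State Sequence Described to the Receiver at a Limited Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arbitrarily varying wiretap channel (AVWC) is studied when a helper, who sees the state sequence and nothing else, describes it to the receiver at rate $\rho$. The extreme rates give the models with unknown and known states, whose secrecy capacities were determined by He and Luo under less noisy assumptions. Two results are proved for intermediate rates.

First, the formula of Ahlswede and Han is not the capacity, even without an eavesdropper. For every $k$ and $\delta>0$, there are a channel with binary input, state and output and a rate $\rho$ at which the capacity is at least $1-\delta$ times the known-state capacity, while the $k$-letter extension of the formula is at most $\delta$ times it. This also holds for i.i.d. uniform states, and so disproves the Ahlswede–Han conjecture of 1983.

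Second, no algorithm decides, given a degraded AVWC with rational transition probabilities and an integer $\rho$, whether the secrecy capacity at rate $\rho$ is exactly that with known states. This holds for stochastic codes, and for random codes whose common randomness is unavailable to the helper. If Schanuel's conjecture is true, this secrecy capacity therefore has no effective finite-letter formula.

## I. Introduction

The capacity of an arbitrarily varying channel (AVC) depends on what the receiver knows about the states. With no such knowledge, random codes achieve $\max_X\min_q I(X;Y_q)$, where $q$ runs over the mixtures of states [1]. Ahlswede [2] showed that common randomness (CR) can be removed whenever a positive rate is possible without it. With the state sequence known at the receiver, the minimum runs over single states only [3].

The arbitrarily varying wiretap channel (AVWC) adds an eavesdropper. Bounds on its secrecy capacity were given in [4], a multi-letter formula in [5], and a single-letter formula for type-constrained states in [6]. Secrecy criteria are compared in [7]. He and Luo [8] treated the unknown-state and known-state models together. They determined both secrecy capacities under less noisy assumptions, and showed that knowing the states can strictly increase the secrecy capacity. This raises the question of how much the receiver has to be told.

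For i.i.d. states and no eavesdropper, the question is due to Ahlswede and Han [9]. Their helper quantizes the state sequence and bins the result against the channel output, and they conjectured that this is optimal. It is optimal when the state is a function of the input and output [10], and for a class of modulo-sum channels [11]. Upper bounds were developed in [12], [13]. As far as we know, the conjecture has remained open. The related problem of the least relay rate that is as good as an unlimited link was posed by Cover [14].

This paper considers two models in which the helper's description is a function of the state sequence alone.

- *AVC with rate-limited state description.* On binary alphabets, every fixed finite-letter extension of the Ahlswede–Han formula can miss the capacity by an arbitrarily large factor. The code works for every state sequence, so the conjecture also fails in its original i.i.d. form.
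- *AVWC with rate-limited state description.* It is undecidable whether a given description rate attains exactly the known-state secrecy capacity. This is so even for severely degraded channels on which [8] gives single-letter formulas at both extreme rates.

The first result combines repetition at the transmitter with a parity sent by the helper. Describing an additive disturbance by parities goes back to Körner and Marton [15]. Repetition plays the role that bursty signalling plays for Gaussian relays [16]. A multi-letter improvement of the Han–Kobayashi region was found earlier in [17].

For the second result, the jammer forces the transmitter to choose among several modes unpredictably. One description must then serve many mode sequences, as in index coding [18]. The main difficulty is that the transmitter may correlate its modes over time in any way. We show that an optimal description must split into nearly independent parts, one of which serves every constant mode. The theorem of Gowers, Green, Manners and Tao [19] then turns this part into an approximate solution of a system of matrix equations.

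Word problems have been used to prove undecidability for network coding [20] and matroid representations [21]. The use of approximate representations of Kharlampovich's group [22] follows Slofstra [23] and Kühne and Yashfe [21].

Section II collects the known results that are needed. Section III states the models and theorems. Section IV relates state descriptions to matrix equations, and Section V proves the theorems. Section VI gives a numerical example and some consequences, and Section VII concludes.

## II. Preliminaries

All alphabets are finite. Logarithms and entropies are in base 2, except that the divergence $\mathrm{KL}$ is in nats. The binary entropy function is $h_b$, and $\|P-P'\|$ is the total variation distance, that is, half the $\ell_1$ distance. Unless a field is indicated, subspaces, dimensions and ranks are over $\mathbb F_2$. A map on letters acts on sequences letter by letter.

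### A. Some known results of AVWC

An AVWC is a pair of families $\mathcal W=\{W_s(y|x)\}$ and $\mathcal V=\{V_s(z|x)\}$ indexed by $s\in\mathcal S$. For a distribution $q$ on $\mathcal S$, put $W_q=\sum_s q(s)W_s$, and define $V_q$ likewise. Their outputs are $Y_q$ and $Z_q$. The AVWC is *severely degraded* [8] if every $V_{q'}$ is a degraded version of every $W_q$.

Suppose that the AVWC is severely degraded and that its main AVC has positive stochastic-code capacity. By [8], the secrecy capacities with unknown and known states are, respectively,

$$
\max_X\min_{q,s}\,[I(X;Y_q)-I(X;Z_s)]
\quad\text{and}\quad
\max_X\min_{s,s'}\,[I(X;Y_s)-I(X;Z_{s'})].\tag{1}
$$

These formulas are quoted for comparison and are not used in the proofs.

### B. Three tools

**Lemma 1** (Ordentlich and Weinberger [24]). If $P$ has an atom of mass at least $1-\theta$, where $0<\theta<1/2$, then every $P'$ satisfies

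$$\mathrm{KL}(P'\|P)\ge\|P'-P\|^2\,\ln\frac{1-\theta}{\theta}.$$

**Lemma 2** (Convexity of the Lovász extension [25]). Let $f$ be a submodular function on the subsets of $[1:N]$ with $f(\emptyset)=0$. If a random set $\mathcal I$ has $\Pr\{i\in\mathcal I\}=x_i$, then

$$\int_0^1 f(\{i:x_i\ge\tau\})\,d\tau\le\mathbb E f(\mathcal I).$$

For random vectors $A,B$ in a finite vector space over $\mathbb F_2$, put

$$\operatorname{dist}[A;B]=H(\tilde A+\tilde B)-\tfrac12H(A)-\tfrac12H(B),$$

where $\tilde A,\tilde B$ are independent and have the distributions of $A,B$.

**Lemma 3** ([19]).

1. *(Entropic Balog–Szemerédi–Gowers lemma.)* For jointly distributed $A,B$, the mean over $z\sim A+B$ of $\operatorname{dist}[(A|A+B=z);(B|A+B=z)]$ is at most
$$3I(A;B)+2H(A+B)-H(A)-H(B).$$
2. *(Entropic polynomial Freiman–Ruzsa theorem.)* There is a subspace $K$ such that $\operatorname{dist}[A;U_K]\le 11\operatorname{dist}[A;B]$, where $U_K$ is uniform on $K$.

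Let $\pi$ be the quotient map modulo this $K$. We have $\operatorname{dist}[A;U_K]=H(\pi A)+\frac12(\dim K-H(A))$ and $H(A)\le H(\pi A)+\dim K$. Hence

$$
H(\pi A)\le22\operatorname{dist}[A;B],\qquad
\dim K\le H(A)+22\operatorname{dist}[A;B].\tag{2}
$$

## III. Communication Models and Main Results

### A. AVC with rate-limited state description

**The definitions**

**Definition 1.** A *stochastic code with description rate $\rho$* and length $N$ consists of:

- a stochastic encoder $F$ from a message set $\mathcal M$ to $\mathcal X^N$;
- a helper map $\psi:\mathcal S^N\to\mathcal J$ with $\log|\mathcal J|\le N\rho$;
- a decoder $\phi:\mathcal Y^N\times\mathcal J\to\mathcal M$.

In a *random code*, the encoder and decoder $(F,\Phi)$ are jointly random, while $\psi$ is fixed. The decoding error probability is maximized over messages and state sequences.

Let $C(\rho)$ be the supremum of the rates achieved by stochastic codes with vanishing error. For $\rho\ge\log|\mathcal S|$ it is the known-state capacity $C^{CSR}$. Let $C^{iid}(\rho)$ be the capacity when the states are instead i.i.d. with a given distribution $q$. Clearly $C^{iid}(\rho)\ge C(\rho)$.

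**Definition 2.** For i.i.d. states with distribution $q$, the *$k$-letter Ahlswede–Han rate* is

$$
R_k(\rho)=\frac1k\sup\big\{I(X^k;Y^k|U,Q):\ I(U;S^k|Y^k,Q)\le k\rho\big\}.
$$

The supremum is over joint distributions $P_Q\,P_{X^k|Q}\,q^k\,P_{U|S^kQ}\,W^k$.

The Ahlswede–Han conjecture, with time sharing included, states that $C^{iid}(\rho)=R_1(\rho)$ for every channel.

**The result**

Let $\mathcal X=\mathcal S=\mathcal Y=\{0,1\}$ and

$$
Y=S\oplus G,\qquad \Pr\{G=1\mid X=x,S=s\}=(1+x)\varepsilon .\tag{3}
$$

**Theorem 4.** For every $k\ge1$ and $\delta>0$, there exist $\varepsilon\in(0,1/4)$ and $\rho>0$ such that channel (3), with $q$ uniform, satisfies $C^{CSR}>0$ and

$$
C^{iid}(\rho)\ge C(\rho)\ge(1-\delta)\,C^{CSR},\qquad R_k(\rho)\le\delta\, C^{CSR}.
$$

In particular, the Ahlswede–Han conjecture is false.

The proof is given in Subsection V-A.

**Remark 1.** The natural form of the formula for an AVC contains an additional minimum over $q$. This can only lower its value, so that form fails too.

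### B. AVWC with rate-limited state description

**The definitions**

**Definition 3.** A rate $R$ is *securely achievable with description rate $\rho$* if, for every $\epsilon>0$ and all large $N$, some code in Definition 1 has error probability below $\epsilon$ and satisfies

$$
\frac1N\log|\mathcal M|>R-\epsilon,\qquad \max_{s^N}I(M;Z^N(s^N)|\Phi)<\epsilon .
$$

Here $M$ is uniform on $\mathcal M$, and $Z^N(s^N)$ is the wiretap output under $s^N$. The secrecy capacities of stochastic and random codes are $C_s^{SC}(\rho)$ and $C_s^{RC}(\rho)$. The known-state secrecy capacity is $C_s^{CSR}=C_s^{SC}(\log|\mathcal S|)$.

**The result**

**Theorem 5.** No algorithm decides, given a severely degraded AVWC with rational transition probabilities and a positive integer $\rho$, whether

$$C_s^{SC}(\rho)=C_s^{CSR}.$$

The same holds with $C_s^{RC}$ in place of $C_s^{SC}$.

The proof is given in Subsection V-B.

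**Remark 2.** In the channels constructed, the eavesdropper sees one component of the input, which the receiver also gets without noise. Thus both formulas in (1) apply. The value $C_s^{CSR}$ is an explicit rational number.

## IV. Basic Results for State Descriptions

**Systems of matrix equations**

**Definition 4.** A *system* $\Sigma$ has a finite set $\Gamma$ of variables and a nonempty finite set $\mathcal E$ of equations of the form

$$\alpha\beta=\gamma+c,\qquad \alpha,\beta,\gamma\in\Gamma,\quad c\in\{0,1\}.$$

It is *approximately solvable* if, for every $\epsilon>0$, there are $n\ge1$ and binary $n\times n$ matrices $(P_\gamma)_{\gamma\in\Gamma}$ such that every equation has $\operatorname{rank}(P_\alpha P_\beta+P_\gamma+cI)\le\epsilon n$.

**Lemma 6.** Approximate solvability is undecidable.

The proof adapts the argument of [21], [23] and is given in Appendix A.

**The modes of a system**

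Fix $\Sigma$ and put $\nu=|\Gamma|+4|\mathcal E|$. Let $\mathbb F$ be a field with $2^t>(2|\Gamma|+3|\mathcal E|)(\nu+2)$ elements. Define

$$
\mathcal A=\bigoplus_{v\in\Gamma\cup\mathcal E}\mathcal A_v,\qquad
\mathcal A_v=\begin{cases}\mathbb F^2,&v\in\Gamma,\\ \mathbb F^3,&v\in\mathcal E.\end{cases}
$$

Let $g:\mathcal A\to\mathbb F^{\Gamma\cup\mathcal E}$ keep the first coordinate of every summand. Put $d=\log|\mathcal A|$ and $\kappa=\log|g(\mathcal A)|$.

Let $E_1,\dots,E_\nu$ be the following $\mathbb F$-linear maps of $\mathcal A$.

- For each $v$, take the projection $\Pi_v$ onto $\mathcal A_v$.
- For each equation $v=(\alpha\beta=\gamma+c)$, take three maps that vanish on the other summands and send $(x,y,z)\in\mathcal A_v$, respectively, to

$$
(x,y)\in\mathcal A_\beta,\qquad (y,z)\in\mathcal A_\alpha,\qquad (x,z+cx)\in\mathcal A_\gamma.\tag{4}
$$

Let $\omega$ generate $\mathbb F^\times$. Set $T_1=0$, $T_2=I$, $T_3=\omega I$ and $T_{3+j}=E_j+\lambda_jI$. Choose the scalars $\lambda_j$ successively so that all pairwise differences of these maps are invertible. This is possible because each earlier map excludes at most $\dim_{\mathbb F}\mathcal A$ scalars.

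With $m=\nu+4$, define maps $h_\ell:\mathcal A^2\to\mathcal A$ by

$$h_\ell(a,b)=a+T_\ell b\quad(\ell<m),\qquad h_m(a,b)=b.$$

We call $\ell$ a *mode*. By construction,

$$
h_\ell(a,b)\text{ and }h_{\ell'}(a,b)\text{ together determine }(a,b)\text{ whenever }\ell\ne\ell'.\tag{5}
$$

Put $\mu=m(m+1)/2$ and $p(\ell)=\ell/\mu$. The values of the distribution $p$ are distinct and at most $1/3$.

**Lemmas on descriptions**

For $S=(S_1,\dots,S_N)$ with $S_i\in\mathcal A^2$ and a mode sequence $\boldsymbol\ell$, write $h_{\boldsymbol\ell}S=(h_{\ell_i}S_i)_i$. Given a random variable $J$, put

$$\xi(\boldsymbol\ell)=H(h_{\boldsymbol\ell}S\mid gh_{\boldsymbol\ell}S,J).$$

The next three lemmas concern sequences of lengths tending to infinity, with $\Sigma$ fixed.

**Lemma 7** (Reduction to constant modes). Suppose that $H(S|J)\ge2\kappa N$. Suppose also that a random mode sequence $\mathbf L$ has all its marginals equal to $p$ and satisfies $\mathbb E\xi(\mathbf L)=o(N)$. Then there is a set $\mathcal I\subseteq[1:N]$ of size $n=\Omega(N)$ such that, for every mode $\ell$,

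$$
H(gh_\ell S_{\mathcal I}|J),\quad H(h_\ell S_{\mathcal I}|J),\quad \tfrac12H(S_{\mathcal I}|J)
\quad\text{all equal }\kappa n+o(n).\tag{6}
$$

**Lemma 8** (Linearization). If (6) holds, then there are subspaces $K\subseteq\mathcal A^n$ such that, for every $\ell<m$,

$$
\dim gK,\quad\dim K,\quad\dim(K+T_\ell K)\quad\text{all equal }\kappa n+o(n).\tag{7}
$$

**Lemma 9.** If subspaces satisfying (7) exist, then $\Sigma$ is approximately solvable.

Lemmas 7 and 8 are proved below. Lemma 9 is proved in Appendix B.

**Proof of Lemma 7**

All entropies in this proof are conditional on $J$, which is omitted. Define

$$\operatorname{cut}(\mathcal I)=I(S_{\mathcal I};S_{\mathcal I^c}).$$

This function is nonnegative, submodular and invariant under complementation. In particular,

$$
\operatorname{cut}(\mathcal I\cap\mathcal I')\le\operatorname{cut}(\mathcal I)+\operatorname{cut}(\mathcal I').\tag{8}
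$$

The proof has three steps.

- Step 1 shows that a typical mode sequence sees half of the entropy on every set of positions.
- Step 2 shows that the positions carrying a given mode have a small cut.
- Step 3 intersects such sets to obtain $\mathcal I$.

**Proof of Step 1.** For disjoint sets $\mathcal I,\mathcal I'$, put

$$
D_{\boldsymbol\ell}(\mathcal I|\mathcal I')=H(h_{\boldsymbol\ell}S_{\mathcal I}|S_{\mathcal I'})-\tfrac12H(S_{\mathcal I}|S_{\mathcal I'}).
$$

For three disjoint sets, the chain rule and conditioning give

$$
D_{\boldsymbol\ell}(\mathcal I\cup\mathcal I''|\mathcal I')\ge D_{\boldsymbol\ell}(\mathcal I|\mathcal I')+D_{\boldsymbol\ell}(\mathcal I''|\mathcal I\cup\mathcal I').\tag{9}
$$

Suppose that $\mathcal I$ is a single position. By (5), the values of $D$ for two different modes have a nonnegative sum. So at most one value is negative, and then every other value is at least its absolute value. The mean is therefore nonnegative under any mode distribution whose probabilities are at most $1/2$. By (9), this extends to all sets:

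$$
\mathbb E D_{\tilde{\mathbf L}}(\mathcal I|\mathcal I')\ge0
\quad\text{if }\Pr\{\tilde L_i=\ell\}\le\tfrac12\text{ for all }i,\ell.\tag{10}
$$

Put $\Delta=\mathbb E D_{\mathbf L}([1:N]|\emptyset)\ge0$ and $u(\boldsymbol\ell)=\kappa N-H(gh_{\boldsymbol\ell}S)\ge0$. Since $H(S)\ge2\kappa N$,

$$\Delta+\mathbb E u(\mathbf L)\le\mathbb E\xi(\mathbf L)=o(N).$$

Split $[1:N]$ into $\mathcal I'$, $\mathcal I$ and the remainder. Then (9) and (10) give $\mathbb E D_{\mathbf L}(\mathcal I|\mathcal I')\le\Delta$.

Now fix any sequence $\boldsymbol\ell$. Let $\tilde{\mathbf L}$ equal $\boldsymbol\ell$ with probability $1/4$ and $\mathbf L$ otherwise. Its marginal probabilities are at most $1/2$, so (10) gives $D_{\boldsymbol\ell}(\mathcal I|\mathcal I')\ge-3\Delta$ for all $\mathcal I,\mathcal I'$. Using the same three-part split again, we obtain

$$
|D_{\boldsymbol\ell}(\mathcal I|\mathcal I')|\le\eta(\boldsymbol\ell):=D_{\boldsymbol\ell}([1:N]|\emptyset)+6\Delta,
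\qquad \mathbb E\eta(\mathbf L)=7\Delta=o(N).\tag{11}
$$

This bound holds for all disjoint sets simultaneously, so the sets may depend on $\boldsymbol\ell$. ∎

**Proof of Step 2.** Given $\boldsymbol\ell,\boldsymbol\ell'$, let $\mathcal I=\{i:\ell_i=\ell_i'\}$. Then $h_{\boldsymbol\ell}S$ and $h_{\boldsymbol\ell'}S$ agree on $\mathcal I$, and by (5) they together determine $S_{\mathcal I^c}$. Submodularity of entropy gives

$$
H(h_{\boldsymbol\ell}S)+H(h_{\boldsymbol\ell'}S)\ge
H(S_{\mathcal I^c})+H(h_{\boldsymbol\ell}S_{\mathcal I}|S_{\mathcal I^c})+H(h_{\boldsymbol\ell}S_{\mathcal I}).
$$

By (11), the left side is at most $H(S)+\eta(\boldsymbol\ell)+\eta(\boldsymbol\ell')$. The right side is at least $H(S)+\frac12\operatorname{cut}(\mathcal I)-2\eta(\boldsymbol\ell)$. For an independent copy $\mathbf L'$ of $\mathbf L$, it follows that

$$\mathbb E\operatorname{cut}(\{i:L_i=L_i'\})\le56\Delta.$$

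Given $\mathbf L$, position $i$ belongs to this set with probability $L_i/\mu$. Lemma 2 therefore gives

$$\frac1\mu\sum_{\ell=1}^m\mathbb E\operatorname{cut}(\{i:L_i\ge\ell\})\le56\Delta.$$

By (8) and complementation,

$$
\mathbb E\operatorname{cut}(\{i:L_i=\ell\})=o(N)\quad\text{for every }\ell.\tag{12}
$$

This completes Step 2. ∎

**Proof of Step 3.** Take independent copies $\mathbf L^1,\dots,\mathbf L^m$ of $\mathbf L$, and put

$$\mathcal I=\{i:L_i^\ell=\ell\text{ for every }\ell\}.$$

Its expected size is $p_*N$, where $p_*=\prod_\ell p(\ell)>0$. Hence $|\mathcal I|\ge p_*N/2$ with probability at least $p_*/2$. By Step 1, (8) and (12), the nonnegative quantity

$$\operatorname{cut}(\mathcal I)+\sum_\ell\big[\xi(\mathbf L^\ell)+u(\mathbf L^\ell)+\eta(\mathbf L^\ell)\big]$$

has mean $o(N)$. Fix a realization for which it is $o(N)$ and $n=|\mathcal I|\ge p_*N/2$.

The sequence $\mathbf L^\ell$ equals $\ell$ throughout $\mathcal I$. Consequently,

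$$
\begin{aligned}
\kappa n-u(\mathbf L^\ell)&\le H(gh_\ell S_{\mathcal I})\le\kappa n,\\
H(h_\ell S_{\mathcal I}|gh_\ell S_{\mathcal I})
&\le H(h_\ell S_{\mathcal I}|gh_\ell S_{\mathcal I},S_{\mathcal I^c})+\operatorname{cut}(\mathcal I)
\le\xi(\mathbf L^\ell)+\operatorname{cut}(\mathcal I),\\
|H(h_\ell S_{\mathcal I})-\tfrac12H(S_{\mathcal I})|&\le\eta(\mathbf L^\ell).
\end{aligned}
$$

These three bounds give (6). ∎

**Proof of Lemma 8**

Write $S_{\mathcal I}=(A,B)$ with $A,B\in\mathcal A^n$. Modes $1$, $2$ and $m$ give $A$, $A+B$ and $B$. Let $B'$ be a conditionally independent copy of $B$ given $(A,J)$, and put $\Theta=(J,A+B')$. By (6),

$$
I(A,B;\Theta|J)=I(A;A+B'|J)=H(A|J)+H(A+B|J)-H(A,B|J)=o(n).
$$

Thus (6) remains true with $\Theta$ in place of $J$.

Apply Lemma 3(1) to $(A,B')$ for each value of $J$, and average. By (6), the mean of $\operatorname{dist}[(A|\Theta=\theta);(B'|\Theta=\theta)]$ is $o(n)$. By (2), there are subspaces $K_\theta$, with quotient maps $\pi_\theta$, such that

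$$
H(\pi_\Theta A|\Theta)=o(n),\qquad \mathbb E\dim K_\Theta\le\kappa n+o(n).\tag{13}
$$

It follows that

$$
\mathbb E\dim gK_\Theta\ge H(gA|\Theta)-H(\pi_\Theta A|\Theta)=\kappa n-o(n).\tag{14}
$$

Fix $\ell<m$. Given $\Theta$, the pair $(A+T_\ell B,\pi_\Theta A)$ determines $\pi_\Theta T_\ell B$. Therefore

$$
\begin{aligned}
H(A+T_\ell B|\Theta)+H(\pi_\Theta A|\Theta)
&\ge H(\pi_\Theta T_\ell B,\,A+T_\ell B|\Theta)\\
&\ge H(\pi_\Theta T_\ell B|\Theta)+H(A|B,\Theta).
\end{aligned}
$$

Since $H(A|B,\Theta)=\kappa n+o(n)$, we get $H(\pi_\Theta T_\ell B|\Theta)=o(n)$.

Let $K_\theta'=\{b:T_\ell b\in K_\theta\text{ for all }\ell<m\}$. It is contained in $K_\theta$, because $T_2=I$. The values $\pi_\theta T_\ell B$ determine $B$ modulo $K'_\theta$, so

$$
\mathbb E\dim K'_\Theta\ge H(B|\Theta)-\sum_{\ell<m}H(\pi_\Theta T_\ell B|\Theta)=\kappa n-o(n).\tag{15}
$$

The three quantities

$$\kappa n-\dim gK_\theta,\qquad\dim K_\theta-\dim gK_\theta,\qquad\dim K_\theta-\dim K'_\theta$$

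are nonnegative, and by (13)–(15) they have mean $o(n)$. Choose one $\theta$ for which their sum is $o(n)$. Since $T_\ell K'_\theta\subseteq K_\theta$, the subspace $K=K_\theta$ satisfies (7). ∎

## V. Proofs of the Main Theorems

### A. Proof of Theorem 4

Let $\mathsf c(\theta_0,\theta_1)$ be the capacity of the binary channel that outputs 1 with probability $\theta_x$ on input $x$. A receiver who knows the states can subtract them, so $C^{CSR}=\mathsf c(\varepsilon,2\varepsilon)>0$.

- Step 1 constructs a code.
- Step 2 bounds $R_k$.
- Step 3 chooses the parameters.

**Proof of Step 1.** Divide time into blocks of length $n$. The transmitter repeats one bit $x$ throughout a block, and the helper sends the parity of the states in that block. Adding this to the parity of the outputs gives $G_1\oplus\dots\oplus G_n$. Whatever the states, this bit equals 1 with probability

$$\theta_x=\tfrac12\big[1-(1-2(1+x)\varepsilon)^n\big].$$

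The blocks form a memoryless channel that does not depend on the states. An ordinary outer code gives

$$
C(1/n)\ge\mathsf c(\theta_0,\theta_1)/n.\tag{16}
$$

This completes Step 1. ∎

**Proof of Step 2.** Assume $\varepsilon<1/(4k)$, and fix a value of $Q$ in Definition 2. Then $(X^k,G^k)$ is independent of $(S^k,U)$, and both $S^k$ and $Y^k$ are uniform. With $\hat Y=(Y^k,U)$,

$$
\begin{aligned}
I(U;S^k|Y^k)&=I(U;S^k)-I(U;Y^k)=H(Y^k|U)-H(S^k|U)=I(G^k;\hat Y),\\
I(X^k;Y^k|U)&=I(X^k;\hat Y).
\end{aligned}\tag{17}
$$

Moreover, $X^k\to G^k\to\hat Y$ is a Markov chain.

Fix a value $\hat y$ and let $\tau=\|P_{G^k|\hat y}-P_{G^k}\|$. Changing one input letter changes the probability of a noise sequence by a factor of at most 2. Hence $0\le P(g^k|x^k)/P(g^k)\le2^k$, and

$$
\left|\frac{P(x^k|\hat y)}{P(x^k)}-1\right|
=\left|\sum_{g^k}\big[P(g^k|\hat y)-P(g^k)\big]\frac{P(g^k|x^k)}{P(g^k)}\right|\le2^k\tau .
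$$

Bounding the divergence by the $\chi^2$ divergence gives

$$
\mathrm{KL}(P_{X^k|\hat y}\|P_{X^k})\le4^k\tau^2.\tag{18}
$$

On the other hand, $\Pr\{G^k=0\}\ge1-2k\varepsilon$. Lemma 1 gives

$$\mathrm{KL}(P_{G^k|\hat y}\|P_{G^k})\ge\tau^2\ln\Big(\frac1{2k\varepsilon}-1\Big).$$

Average both bounds over $\hat y$ and $Q$, and use (17). We obtain

$$
R_k(\rho)\le\frac{4^k\rho}{\ln\big(1/(2k\varepsilon)-1\big)}.\tag{19}
$$

This completes Step 2. ∎

**Proof of Step 3.** We have $h_b(\theta)=\theta\log(e/\theta)+O(\theta^2)$. So if $\theta_0\to0$ and $\theta_1/\theta_0\to2$, then

$$
\frac{\mathsf c(\theta_0,\theta_1)}{\theta_0}\to c_*:=\max_{0\le r\le1}\big[2r-(1+r)\log(1+r)\big]>0.
$$

Put $\theta_x^*=\frac12(1-e^{-2(1+x)b})$. By the preceding limit, we can fix $b>0$ so small that $\mathsf c(\theta_0^*,\theta_1^*)>(1-\delta)bc_*$.

Now take $\varepsilon=b/n$ and $\rho=1/n$, and let $n\to\infty$. By (16) and (19),

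$$
nC^{CSR}\to bc_*,\qquad \liminf nC(\rho)\ge\mathsf c(\theta_0^*,\theta_1^*),\qquad nR_k(\rho)\to0.
$$

Every sufficiently large $n$ therefore has the required properties. ∎

### B. Proof of Theorem 5

**The channel.** Given a system $\Sigma$, use the notation of Section IV. The input and state are

$$
x=(\ell,x',x'')\in[1:m]\times\ker g\times\{0,1\},\qquad s=(a,b,\hat\ell)\in\mathcal A^2\times[1:m].
$$

The outputs are

$$Y=(\ell,Y',Y''),\qquad Y'=x'+h_\ell(a,b),\qquad Z=\ell.$$

If $\ell\ne\hat\ell$, then $Y''=x''$. If $\ell=\hat\ell$, then $Y''$ is an erasure symbol with probability $1/\ell$, and equals $x''$ otherwise.

This channel is severely degraded, has rational transition probabilities, and is computable from $\Sigma$. Put

$$C_0=d-\kappa+1-\frac1\mu,\qquad\rho_0=2(d-\kappa).$$

By Lemma 6, it suffices to prove the following.

**Proposition 10.** This channel has $C_s^{CSR}=C_0$. If $\Sigma$ is approximately solvable, then $C_s^{SC}(\rho_0)=C_s^{RC}(\rho_0)=C_0$. Otherwise both are strictly less than $C_0$.

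- Step 1 proves the two achievability claims.
- Step 2 gives an upper bound valid at every description rate.
- Step 3 shows that equality at rate $\rho_0$ forces approximate solvability.

**Proof of Step 1.** Take $n\times n$ matrices as in Definition 4, and regard them as matrices over $\mathbb F$. Let $K=\bigoplus_vK_v\subseteq\mathcal A^n$, where

$$
K_\gamma=\{(x,P_\gamma x):x\in\mathbb F^n\},\qquad
K_v=\{(x,P_\beta x,P_\alpha P_\beta x):x\in\mathbb F^n\}
$$

for a variable $\gamma$ and an equation $v=(\alpha\beta=\gamma+c)$. Then $g$ maps $K$ bijectively onto $g(\mathcal A^n)$, so $\dim K=\kappa n$.

The space $K$ is preserved by scalars, by the projections, and by the first two maps in (4). The third map preserves it up to an error of $\mathbb F$-rank at most $\epsilon n$. Thus $K^{(\ell)}=h_\ell(K\times K)$ contains $K$ with codimension at most $t\epsilon n$. It follows that

$$\dim\big(K^{(\ell)}\cap(\ker g)^n\big)\le t\epsilon n.$$

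Use many blocks of length $n$ as follows.

- **Helper.** In each block, send the cosets $a^n+K$ and $b^n+K$. This takes rate $\rho_0$.
- **Mode.** In each block, the transmitter draws a fresh mode from $p$, independently of the message, and keeps it constant.
- **First message part.** Use as codewords $x'^n$ a set of $2^{\lceil n(d-\kappa-t\epsilon)\rceil}$ vectors of $(\ker g)^n$ that are distinct modulo $K^{(\ell)}$. The description determines $h_\ell(a^n,b^n)$ modulo $K^{(\ell)}$, so decoding is error-free.
- **Second message part.** Under any state, $x''$ is erased with probability $p(\hat\ell)/\hat\ell=1/\mu$. Erasures in different blocks are independent. Use $n$ interleaved erasure codes of rate $1-1/\mu-\epsilon$, one for each position in a block.

As the number of blocks grows, the maximal error probability vanishes uniformly in the states. The eavesdropper's output is independent of the message. Since $\epsilon$ is arbitrary, $C_s^{SC}(\rho_0)\ge C_0$.

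With known states, the receiver subtracts $h_\ell(a,b)$ directly. The same use of modes and erasure codes then gives $C_s^{CSR}\ge C_0$ for every $\Sigma$. ∎

**Proof of Step 2.** Consider a random code with error probability and leakage below $\epsilon$. Let $\mathbf L$ be its mode sequence. Let $p_i$ be the distribution of $L_i$, averaged over the message and all code randomness.

Choose $\hat\ell_i$ to maximize $p_i(\ell)/p(\ell)$. This maximum is at least $1+\|p_i-p\|$. So position $i$ is erased with probability at least

$$
\frac{1+\|p_i-p\|}{\mu}.\tag{20}
$$

Let the remaining state components $S_i=(A_i,B_i)$ be i.i.d. uniform on $\mathcal A^2$, and let $J$ be the resulting description. Then $(S,J)$ is independent of $(M,\Phi,X^N)$, and the error probability is still below $\epsilon$. Since $Z^N=\mathbf L$ is part of $Y^N$, Fano's inequality gives

$$
\begin{aligned}
(1-\epsilon)\log|\mathcal M|-1
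&\le I(M;\mathbf L|\Phi)+I(M;Y^N|\mathbf L,J,\Phi)\\
&\le\epsilon+I(X^N;Y^N|\mathbf L,J).
\end{aligned}
$$

We have $gY'^N=gh_{\mathbf L}S$. Therefore

$$
\begin{aligned}
I(X^N;Y'^N|\mathbf L,J)
&\le N(d-\kappa)+H(gh_{\mathbf L}S|\mathbf L,J)-H(h_{\mathbf L}S|\mathbf L,J)\\
&=N(d-\kappa)-\mathbb E\xi(\mathbf L).
\end{aligned}
$$

Given $\mathbf L$, the erasure pattern is independent of $(X^N,S,J)$. So the further information in $Y''^N$ is at most the expected number of unerased positions. By (20),

$$
(1-\epsilon)\log|\mathcal M|\le NC_0-\mathbb E\xi(\mathbf L)-\frac1\mu\sum_{i=1}^N\|p_i-p\|+1+\epsilon.\tag{21}
$$

Thus $C_s^{SC}(\rho)\le C_s^{RC}(\rho)\le C_0$ for every $\rho$. In particular, $C_s^{CSR}=C_0$. ∎

**Proof of Step 3.** Suppose $C_s^{RC}(\rho_0)=C_0$. Choose codes with $N\to\infty$, $\epsilon\to0$ and rates tending to $C_0$. By (21),

$$\mathbb E\xi(\mathbf L)=o(N),\qquad\sum_i\|p_i-p\|=o(N).$$

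Also $H(S|J)\ge2dN-\rho_0N=2\kappa N$.

Apply a maximal coupling at each position to change the marginals of $\mathbf L$ to exactly $p$. This changes $o(N)$ positions in expectation. Each change alters $\xi$ by at most $2d$, so we still have $\mathbb E\xi(\mathbf L)=o(N)$. Lemmas 7, 8 and 9 now show that $\Sigma$ is approximately solvable.

This proves Proposition 10 and Theorem 5. ∎

## VI. Discussions and Implications

### A. A numerical counterexample

**Example 1.** For $k=1$, the constant in (18) can be improved. Put $r=\Pr\{X=1\}$. Direct calculation shows that the $\chi^2$ divergence there equals

$$
\frac{r(1-r)\,\tau^2}{(1+r)^2\,(1-(1+r)\varepsilon)^2}\le\frac{\tau^2}{8(1-2\varepsilon)^2}.
$$

Take $\varepsilon=10^{-6}$, $n=250000$ and $\rho=1/n$. Then

$$R_1(\rho)\le\frac{\rho}{8(1-2\varepsilon)^2\ln499999}<0.0096\,\rho.$$

In (16), we have $\theta_0\approx0.19673$ and $\theta_1\approx0.31606$. A uniform input gives

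$$C^{iid}(\rho)\ge C(\rho)>0.0135\,\rho.$$

### B. Finite-letter formulas

An *effective finite-letter formula* is an algorithm that, given the alphabet sizes, writes a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$ defining the capacity in terms of $\rho$ and the transition probabilities. This includes every fixed combination of maxima, minima and entropy constraints whose auxiliary alphabets and block length have computable bounds. Both expressions in (1) are of this kind.

**Corollary 11.** If Schanuel's conjecture is true, then neither $C_s^{SC}(\rho)$ nor $C_s^{RC}(\rho)$ has an effective finite-letter formula on severely degraded AVWCs.

*Proof.* Under Schanuel's conjecture, the first-order theory of the real exponential field is decidable [26]. Such a formula would then decide whether the capacity in Proposition 10 equals $C_0$, contradicting Lemma 6. ∎

### C. Scope of Theorem 5

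The converse in Proposition 10 uses only a vanishing average error probability and leakage $o(N)$. The direct part gives a vanishing maximal error probability and no leakage. So the theorem holds under either error criterion, with weak, strong or semantic secrecy.

The theorem concerns exact equality, and does not exclude numerical approximation of the capacity. Its proof uses the eavesdropper, who prevents the modes from carrying the message. It also uses the helper's ignorance of the CR. If the helper knew the modes, description rate $d-\kappa$ would suffice for every $\Sigma$.

## VII. Conclusion

The single-letter results for unknown and known states do not extend to rate-limited descriptions in the expected way. Without an eavesdropper, the Ahlswede–Han formula fails by an unbounded factor on binary channels, for both arbitrary and i.i.d. states. With a degraded eavesdropper and a helper who sees only the states, it is undecidable whether a given description rate attains exactly the known-state secrecy capacity. We do not know whether comparing the capacity with a given rational number remains undecidable without the eavesdropper, or for i.i.d. states.

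## Appendix A: Proof of Lemma 6

By [22], there is a finitely presented solvable group $\mathbb G$ with undecidable word problem. Let $x_1,\dots,x_r$ be its generators. Given a word $w$, construct a system $\Sigma_w$ with the following equations.

1. The equations $ee=e$, $ee=o+1$ and $eo=o$. In any $\mathbb F_2$-algebra they force $e=1$ and $o=0$.
2. The equations $x_j\bar x_j=e$ and $\bar x_jx_j=e$ for $0\le j\le r$, where $x_0$ is a new variable.
3. For each relator of $\mathbb G$, the equation setting it equal to $e$.
4. The equations $wx_0\bar w\bar x_0=z$ and $zu=u+1$, where $\bar w$ is the formal inverse of $w$.

Longer products are written in the form of Definition 4 by adding variables for their partial products. We show that $\Sigma_w$ is approximately solvable if and only if $w\ne1$ in $\mathbb G$.

**Necessity.** Take approximate solutions with $\epsilon\to0$. Form the ring of sequences of matrices of the corresponding sizes, modulo the sequences whose normalized rank tends to zero. This ring is nonzero and contains an exact solution. By items 1–3, the $x_j$ with $j\ge1$ define a homomorphism from $\mathbb G$ to its group of units. If $w=1$, then $z=1$, so item 4 gives $u=u+1$. This is a contradiction.

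**Sufficiency.** Let $w\ne1$. Solvable groups are amenable, so $\mathbb G$ has Følner sets. On such a set $\Omega$, extend left multiplication by each generator to a permutation of $\Omega$. If $\Omega$ is sufficiently invariant, then each relator moves at most $\epsilon|\Omega|$ points, and $w$ fixes at most $\epsilon|\Omega|$ points.

Choose a prime $b>\max\{|\Omega|,1/\epsilon\}$ and an injection $\varphi:\Omega\to\mathbb Z_b$. On $\Omega\times\mathbb Z_b$, let $x_1,\dots,x_r$ act on the first coordinate, and put $x_0(y,i)=(y,i+\varphi(y))$. Then

$$z(y,i)=\big(y,\ i+\varphi(w^{-1}y)-\varphi(y)\big).$$

If $w$ moves $y$, then $\{y\}\times\mathbb Z_b$ is a single cycle of $z$. With $n=b|\Omega|$, the permutation $z$ therefore has at most $2\epsilon n$ cycles.

Use the corresponding permutation matrices, with $e=I$ and $o=0$. The relator equations have errors of rank at most $\epsilon n$. The corank of $z+I$ is the number of cycles of $z$. Choose $u$ so that $(z+I)u$ is the identity on the image of $z+I$. Then $zu+u+I$ has rank at most $2\epsilon n$. All other equations hold exactly. ∎

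## Appendix B: Proof of Lemma 9

For a linear map $T$, put $\partial(T)=\dim(K+TK)-\dim K$. Both $\partial(T+T')$ and $\partial(TT')$ are at most $\partial(T)+\partial(T')$. Every nonzero scalar is a power of $\omega$. Thus (7) gives $\partial(E_j)=o(n)$ for all $j$.

Choose an $\mathbb F_2$-linear right inverse $\sigma$ of $g:\mathcal A^n\to g(\mathcal A^n)$ such that $\sigma(gK)\subseteq K$. By (7), the space $\sigma(gK)$ has codimension $o(n)$ in both $K$ and the image of $\sigma$. We may therefore replace $K$ by that image, keeping $\partial(E_j)=o(n)$.

Write $\approx$ for equality up to a map of rank $o(n)$. The kernel of $I+\sigma g$ is now $K$, so

$$
E_j\sigma\approx\sigma gE_j\sigma\quad\text{for all }j.\tag{22}
$$

Let $\pi_v$ be the projection of $g(\mathcal A^n)$ onto its $v$-component. Since $g\Pi_v=\pi_vg$, (22) gives $\Pi_v\sigma\approx\sigma\pi_v$. Hence $\sigma\approx\sum_v\Pi_v\sigma\pi_v$. This block-diagonal map is also a right inverse of $g$ and satisfies (22), so we use it in place of $\sigma$.

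Its block at a variable $\gamma$ has the form $x\mapsto(x,P_\gamma x)$. Its block at an equation $\alpha\beta=\gamma+c$ has the form $x\mapsto(x,Qx,Q'x)$. Here $P_\gamma,Q,Q'$ are $\mathbb F_2$-linear maps of $\mathbb F^n$, that is, binary matrices of size $tn$. Applying (22) to the three maps in (4) gives

$$Q\approx P_\beta,\qquad Q'\approx P_\alpha Q,\qquad Q'+cI\approx P_\gamma.$$

Therefore $P_\alpha P_\beta\approx P_\gamma+cI$ for every equation. ∎
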